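\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\hL}{\hat L}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\AVaR}{AVaR}

\begin{document}

\title{The Price of Time-Consistency for Deviation Risk Measures\\ in a Stable L\'evy Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
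\maketitle

\begin{abstract}
We determine how far commitment can improve on the time-consistent mean-risk strategy of Fie{\ss}inger and Stadje. The market is driven by a symmetric $\alpha$-stable L\'evy process with $1<\alpha<2$, and positions are unconstrained. The reward is the expected gain minus a multiple of the $\alpha$-th power of a sublinear deviation measure which respects the convex order. The supremum, over markets and horizons, of the ratio of the pre-commitment value to the equilibrium value equals $(\varrho/\varrho_\infty)^{\alpha/(\alpha-1)}$. Here $\varrho\in(0,\infty)$ is the risk of a stable variable and $\varrho_\infty$ is the part of this risk which lies in the extreme tails. Either the equilibrium is optimal among all admissible strategies at every horizon, or it loses at least a fixed fraction of the value at every horizon, however short. Both cases occur. For the Average Value at Risk deviation at tail levels up to $1/2$, we compute the ratio at every horizon by a single quadrature.
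\end{abstract}

\section{Introduction}

We compare two ways of solving the asset allocation problem
\begin{equation}\label{problem}
\text{maximize}\quad J(u)=\E[G^u_T]-\lambda\,\rho(G^u_T)^\alpha,\qquad G^u_T=X^u_T-xe^{rT}.
\end{equation}
Here $X^u$ is the wealth generated by the strategy $u$ from the initial capital $x$, $r$ is the interest rate, $\lambda>0$ is a constant, and $\rho$ is a law-invariant, shift-invariant, positively homogeneous risk measure. Returns are driven by a symmetric $\alpha$-stable L\'evy process with $1<\alpha<2$, and there are no constraints on positions or wealth. We write $q=\alpha/(\alpha-1)$.

Fie{\ss}inger and Stadje \cite{FS} treat a family of such problems as games between the investor's successive selves. They prove that in discrete time an equilibrium can be chosen deterministic, even if all adapted strategies are allowed \cite[Theorem 4.4, Remark 4.15]{FS}. For \eqref{problem}, they pass to a deterministic equilibrium $\hat u$ in continuous time, and they note that the power $\alpha$ makes the problem time-consistent \cite[proof of Theorem 5.8]{FS}. Indeed, $\hat u$ is the best deterministic strategy from every starting date. We ask whether it is also the best among random strategies and, if not, how much it loses. We call $\Pi=\sup_uJ(u)/J(\hat u)$ the \emph{price of time-consistency}.

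Suppose that $\rho$ is also sub-additive and monotone in the convex order. Let $\varrho\in(0,\infty)$ be the risk of a standard stable variable, and let $\varrho_\infty\in[0,\varrho]$ be the limit, as $R\to\infty$, of the risk of its excess over the interval $[-R,R]$. Theorem \ref{main} states that
\[
1\le\Pi\le(\varrho/\varrho_\infty)^q ,
\]
and that $\Pi$ tends to the upper bound as the accumulated market price of risk tends to infinity. It also gives a uniform lower bound: if $\varrho_\infty<\varrho$, then $\Pi\ge c>1$ with a constant $c$ that depends neither on the market nor on the horizon. One well-chosen rebalancing is enough to earn this factor. Hence $\hat u$ is optimal among all admissible strategies if and only if $\varrho_\infty=\varrho$. This condition holds for a natural extension of the scale parameter used by Fama \cite{Fama}. It fails for Average Value at Risk (AVaR) and for the fractional central moments of \cite[Section 6.3]{FS}.

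For the AVaR deviation at a level $p\le1/2$, Theorem \ref{avar} gives $\Pi$ at every horizon. It also gives the exact horizon beyond which dynamic trading can make AVaR negative. For fractional central moments of order $\eta<\alpha$, we show that $\Pi\to1$ in any fixed market as $\eta\uparrow\alpha$. For relative Value at Risk at levels below $1/2$, $\Pi$ is always infinite.

The closest earlier results concern the Black--Scholes model. For variance, the solutions of Zhou and Li \cite{ZL} and Basak and Chabakauri \cite{BC} give $\Pi=(e^{\theta^2T}-1)/(\theta^2T)$, where $\theta$ is the Sharpe ratio. This tends to one as $T\to0$, so our uniform lower bound fails for $\alpha=2$. For AVaR, the pre-commitment problem is ill-posed there at every horizon because the pricing kernel is unbounded; see He, Jin and Zhou \cite{HJZ} and Armstrong and Brigo \cite{AB}. Herdegen and Khan \cite{HK} characterize the absence of AVaR-arbitrage in one period by bounds on martingale densities. Biagini and P{\i}nar \cite{BP} prove a related duality for the gain-loss ratio in continuous time, and observe that this ratio is infinite in most common models. We know of no earlier determination of $\Pi$, or of the dynamic mean-AVaR frontier, in a stable market. The comparison with pre-commitment in \cite[Section 7]{FS} is numerical and uses $\alpha=2$.

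Our upper bound rests on an identity for the tails of a trading gain (Proposition \ref{tail}). For weak-type estimates of stable integrals, see Rosi\'nski and Woyczy\'nski \cite{RW}. Hult and Lindskog \cite{HL} obtain exact tail asymptotics from the principle of one big jump, for integrands with a moment of order above $\alpha$. We use the same principle. The additional point is that the identity holds with a controlled drift and without any $\alpha$-th moment, so the risk premium cannot be used to hide tail risk. For AVaR we use the minimization formula of Rockafellar and Uryasev \cite{RU}, and a value function with one coefficient on each half-line. The latter device is known from cone-constrained mean-variance problems; see Czichowsky and Schweizer \cite{CS}.

Section \ref{sec:basics} collects facts on stable laws and the convex order, and Section \ref{sec:model} sets up the model. Section \ref{sec:general} proves the general bounds. Section \ref{sec:special} treats the three examples. The more technical proofs are in Appendix \ref{app}.

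\section{Basics about stable laws and the convex order}\label{sec:basics}

Note that $q-1=q/\alpha=1/(\alpha-1)$. Let $\nu(\mathrm dy)=\alpha|y|^{-1-\alpha}\dd y$. For $k>0$,
\begin{equation}\label{nu}
\int(y-k)^+\,\nu(\mathrm dy)=(q-1)k^{1-\alpha},\qquad\int_{y>k}y\,\nu(\mathrm dy)=qk^{1-\alpha}.
\end{equation}
We denote by $\hL$ a symmetric stable process with L\'evy measure $\nu$. The density $f_t$ of $\hL_t$ is even, bounded and positive, and (see \cite[Section 14]{Sato})
\begin{equation}\label{density}
f_t(x)\sim t\alpha|x|^{-1-\alpha}\qquad(|x|\to\infty).
\end{equation}

We write $Y\cx Y'$ if $\E\phi(Y)\le\E\phi(Y')$ for all convex $\phi$. For a centered $Y\in L^1$, put
\[
\Psi_Y(k)=\E(Y-k)^+-k^-=\begin{cases}\E(Y-k)^+,&k\ge0,\\ \E(k-Y)^+,&k\le0.\end{cases}
\]
This function is $1$-Lipschitz, non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$. For centered variables, $Y\cx Y'$ is equivalent to $\Psi_Y\le\Psi_{Y'}$. We will compare these functions with the help of
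\begin{equation}\label{subgrad}
(y'-k)^+\ge(y-k)^++(y'-y)\1_{\{y>k\}}.
\end{equation}
Let $[x]_R=\sgn(x)(|x|-R)^+$ and $\Psi=\Psi_{\hL_1}$. For $b>0$ and $R\ge0$,
\begin{equation}\label{Psi}
\Psi_{b[\hL_1]_R}(k)=b\,\Psi(R+|k|/b),\qquad\Psi(k)\sim(q-1)|k|^{1-\alpha}\quad(|k|\to\infty).
\end{equation}

\section{Model setup and basic definitions}\label{sec:model}

Assumptions \ref{A1} and \ref{A2} below are in force throughout, except that Section \ref{sec:var} drops Assumption \ref{A2}.

\subsection{The market}

\begin{assumption}\label{A1}
$L$ is a $d$-dimensional symmetric $\alpha$-stable L\'evy process, $1<\alpha<2$, whose L\'evy measure $\Lambda$ is not concentrated on a hyperplane. The excess returns $\mu_t-r\1\in\R^d\setminus\{0\}$ and the invertible matrices $\sigma_t$ are deterministic and continuous on $[0,T]$.
\end{assumption}

A strategy is a predictable $\R^d$-valued process $u$ of amounts invested, with $\int_0^T|u_t|^\alpha\dd t<\infty$ a.s. Its gain process, in money of date $T$, is
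\[
G^u_t=\int_0^te^{r(T-s)}u_s^\intercal\big((\mu_s-r\1)\dd s+\sigma_s\dd L_s\big).
\]
We call $u$ and $G^u$ \emph{admissible} if $\E\sup_t|G^u_t|<\infty$. The condition $\E\int_0^T|u_t|^\alpha\dd t<\infty$ of \cite{FS} implies admissibility: the compensated jumps of $G^u$ of size at most one then form a square-integrable martingale, and the rest has integrable variation. Our class also contains positions proportional to wealth, which have no $\alpha$-th moment.

For $v\in\R^d$, define the drift and the scale
\[
a_t(v)=e^{r(T-t)}v^\intercal(\mu_t-r\1),\qquad w_t(v)=\Lambda\big(\{z:e^{r(T-t)}v^\intercal\sigma_tz>1\}\big)^{1/\alpha}.
\]
By the polar decomposition of $\Lambda$, $w_t(v)$ is an $L^\alpha$-norm of a function that depends linearly and injectively on $v$. So $w_t$ is a strictly convex norm. The market price of risk $\theta_t=\max\{a_t(v):w_t(v)=1\}>0$ is attained at a unique $\bar u_t$, and $\theta_t$ and $\bar u_t$ are continuous in $t$. Put
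\[
\Theta=\Big(\int_0^T\theta_t^q\dd t\Big)^{1/q},\qquad h=(\Theta/q)^q .
\]
For constant coefficients, $h$ is proportional to the horizon $T$.

\subsection{Risk measures}

\begin{assumption}\label{A2}
The map $\rho:L^1\to[0,\infty]$ is shift-invariant, positively homogeneous and sub-additive, and $Y\cx Y'$ implies $\rho(Y)\le\rho(Y')$. Moreover, $\varrho:=\rho(\hL_1)\in(0,\infty)$.
\end{assumption}

Monotonicity in the convex order implies law-invariance. Conversely, it holds for every law-invariant, convex and lower semicontinuous functional on $L^1$ \cite{BKMS}. So Assumption \ref{A2} covers the law-invariant, lower semicontinuous generalized deviation measures \cite{RUZ} on $L^1$ that are finite at $\hL_1$.

\begin{definition}
Let $\varrho_R=\rho([\hL_1]_R)$. By \eqref{Psi}, $\varrho_R$ is non-increasing in $R$, and $\varrho_0=\varrho$. The \emph{tail part} of $\varrho$ is $\varrho_\infty=\lim_{R\to\infty}\varrho_R$.
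\end{definition}

\begin{example}\label{examples}
(i) The AVaR deviation at level $p\in(0,1)$ is, by \cite{RU},
\begin{equation}\label{RU}
\rho^{(p)}(Y)=\AVaR^p(Y-\E Y)=\min_{x\in\R}\E\big[(Y+x)+p^{-1}(Y+x)^-\big].
\end{equation}
By \eqref{density}, $\rho^{(p)}(\hL_1)\sim qp^{-1/\alpha}$ as $p\to0$. Dominated convergence gives $\varrho_\infty=0$.

(ii) For $\rho(Y)=\|Y-\E Y\|_\eta$ with $1<\eta<\alpha$, again $\varrho_\infty=0$.

(iii) Let $\rho^*(Y)=\sup_{0<p<1}\rho^{(p)}(Y)/\rho^{(p)}(\hL_1)$. This is the least $b$ such that $Y-\E Y\cx b\hL_1$, so it extends the scale parameter of symmetric stable laws. It is finite on the gain of every strategy with $\E\int_0^T|u_t|^\alpha\dd t<\infty$, by Proposition \ref{tail} below. Since $\rho^{(p)}([\hL_1]_R)=\rho^{(p)}(\hL_1)-R$ for small $p$, we have $\varrho_\infty=\varrho=1$.

(iv) For $\gamma\in(0,1)$, the mixture $\gamma\rho^*+(1-\gamma)\rho^{(p)}/\rho^{(p)}(\hL_1)$ has $\varrho=1$ and $\varrho_\infty=\gamma$.
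\end{example}

\subsection{Equilibrium and pre-commitment}

If $u$ is deterministic, then $G^u_T$ has the law of $\int a_t(u_t)\dd t+(\int w_t(u_t)^\alpha\dd t)^{1/\alpha}\hL_1$. As in \cite[Proposition 4.11]{FS}, this gives
\[
J(u)=\int_0^T\big(a_t(u_t)-\lambda\varrho^\alpha w_t(u_t)^\alpha\big)\dd t .
\]
The integrand is maximized by $\hat u_t=(\theta_t/(\alpha\lambda\varrho^\alpha))^{q-1}\bar u_t$. The same formula holds from any starting date, so no self gains by holding another constant position for a short time. Thus $\hat u$ is an equilibrium in the sense of \cite{FS}. Its value is $\psi(\Theta/\varrho)$, where
\[
\psi(s)=\sup_{b\ge0}(sb-\lambda b^\alpha)=q^{-1}(\alpha\lambda)^{1-q}s^q .
\]
The slope of the pre-commitment frontier is
\[
S=\inf\{s\ge0:\ \E G^u_T\le s\rho(G^u_T)\text{ for all admissible $u$ with }\rho(G^u_T)<\infty\},
\]
with $\inf\emptyset=\infty$. Since strategies can be scaled, $\sup_uJ(u)=\psi(S)$. Therefore
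\begin{equation}\label{price}
\Pi=(S\varrho/\Theta)^q .
\end{equation}

\subsection{A normal form}

The jumps of $G^u$ have compensator $w_t(u_t)^\alpha\nu(\mathrm dy)\dd t$, and $|a_t(u_t)|\le\theta_tw_t(u_t)$. From now on we use $\Theta^{-q}\int_0^t\theta_s^q\dd s\in[0,1]$ as the time variable. This multiplies the drift by $(\Theta/\theta_t)^q$ and the scale by $(\Theta/\theta_t)^{q-1}$. We obtain the following two properties.

\begin{itemize}
\item[(N1)] Every gain process has the form $G_t=\int_0^ta_s\dd s+M_t$, $0\le t\le1$. Here $M$ is a purely discontinuous local martingale whose jumps have compensator $w_t^\alpha\nu(\mathrm dy)\dd t$, and $|a_t|\le\Theta w_t$.
\item[(N2)] The strategy $(\theta_t/\Theta)^{q-1}\bar u_t$, a positive multiple of $\hat u$, has the gain process $\Theta t+\hL_t$. Hence $\int_0^tv_s(\Theta\dd s+\mathrm d\hL_s)$ is a gain process for every real predictable $v$ with $\int_0^1|v_s|^\alpha\dd s<\infty$. It has $a=\Theta v$ and $w=|v|$.
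\end{itemize}

For admissible $G$, let $A(G)=\E\int_0^1w_t^\alpha\dd t\in[0,\infty]$. Localization, dominated convergence and Jensen's inequality yield
\begin{equation}\label{mean}
\E G_1\le\Theta\,\E\int_0^1w_t\dd t\le\Theta A(G)^{1/\alpha}.
\end{equation}

\section{Analysis for general deviation measures}\label{sec:general}

\subsection{The main result}

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, and with $\varrho/0=\infty$, the following hold.
\begin{itemize}
\item[(a)] $1\le\Pi\le(\varrho/\varrho_\infty)^q$.
\item[(b)] $\Pi\ge\big(\varrho_R/\varrho+2(R/\Theta)^{1/\alpha}\big)^{-q}$ for $0<R<\Theta$. In particular, $\Pi\to(\varrho/\varrho_\infty)^q$ as $\Theta\to\infty$.
\item[(c)] If $\varrho_\infty<\varrho$, there is a constant $c>1$, depending only on $\alpha$ and $\rho$, such that $\Pi\ge c$ for every market and every horizon.
\end{itemize}
The lower bounds are achieved by bounded non-negative multiples of $\hat u$, where the multiple is changed only once, at a deterministic date.
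\end{theorem}

The theorem applies equally to the market on $[t,T]$. So if $\varrho_\infty=\varrho$, then $\hat u$ is optimal among all admissible strategies from every starting date. Otherwise it is optimal from none.

\subsection{The tails of a trading gain}

The upper bound needs some preparation. We use Young's inequality in the form
\begin{equation}\label{young}
\Theta Bw\le(q-1)Dw^\alpha z^{1-\alpha}+hB^qD^{1-q}z\qquad(B,w\ge0,\ D,z>0),
\end{equation}
with equality for $w=z(\Theta B/(qD))^{q-1}$. For $1\le\eta<\alpha$, let
\[
c_\eta=\int\big(|1+y|^\eta-1-\eta y\big)\,\nu(\mathrm dy),\qquad\text{so that }c_1=2(q-1).
\]
In what follows, $X=x+G$ is an admissible gain process shifted by a constant $x\in\R$. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{ito}
Let $1\le\eta<\alpha$ and $\E\sup_t|X_t|^\eta<\infty$. Then $w=a=0$ almost everywhere on $\{X=0\}$, and
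\[
\mathrm d|X_t|^\eta=\1_{\{X_t\ne0\}}\big(\eta\sgn(X_t)|X_t|^{\eta-1}a_t+c_\eta w_t^\alpha|X_t|^{\eta-\alpha}\big)\dd t+\mathrm dC_t+\mathrm dN_t ,
\]
where $N$ is a local martingale and $C$ is continuous and non-decreasing. If $\eta=1$ and $X$ never vanishes, then $C$ is constant.
\end{lemma}

\begin{lemma}\label{super}
Let $t_0\in(0,1]$, and let $l<K$ solve
\begin{equation}\label{ode}
l'=|l|^q(K-l)^{1-q},\qquad K'=-|K|^q(K-l)^{1-q}
\end{equation}
on $[0,ht_0]$. Then
\[
V_t=l(h(t_0-t))X_t^+-K(h(t_0-t))X_t^-,\qquad0\le t\le t_0,
\]
is a supermartingale. If $x\ne0$, the feedback strategy in (N2) given by
\begin{equation}\label{feedback}
v_t=\Big(\frac{\Theta}{q(K-l)}\Big)^{q-1}\Big(\sgn(l)|l|^{q-1}X_{t-}^++\sgn(K)|K|^{q-1}X_{t-}^-\Big)
\end{equation}
for $t\le t_0$, with $l$ and $K$ evaluated at $h(t_0-t)$, and by $v_t=0$ afterwards, is admissible. Under this strategy, $X$ never vanishes and $V$ is a martingale.
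\end{lemma}

The pairs $(l,K)=(0,e^{-t})$ and $(-e^{-t},0)$ solve \eqref{ode}. Hence, for every admissible $G$ and every $x$,
\begin{equation}\label{sub}
e^{ht}X_t^+\text{ and }e^{ht}X_t^-\text{ are submartingales.}
\end{equation}

\begin{proposition}\label{tail}
For every admissible $G$ and either choice of sign,
\[
\lim_{k\to\infty}k^{\alpha-1}\E(\pm G_1-k)^+=(q-1)A(G)\in[0,\infty].
\]
\end{proposition}

\begin{proof}
Since $-G$ is admissible, it suffices to treat the plus sign. Suppose first that $A=A(G)<\infty$. Fix $\delta,\varepsilon\in(0,1/4)$. Call a jump of $M$ big if its absolute value exceeds $\varepsilon k$, and let $\tau$ be the time of the first big jump ($\tau=1$ if there is none). Since $\nu$ is symmetric, the sum of the big jumps has compensator zero. Thus
\[
G_1=\int_0^1a_t\dd t+M'+B_1+B_2 ,
\]
where $M'$ is the compensated sum of the other jumps, $B_1$ is the first big jump (or zero), and $B_2$ is the sum of the later big jumps.

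Almost surely $\tau=1$ for large $k$, so $\E\int_\tau^1w_t^\alpha\dd t\to0$. The compensation formula and \eqref{nu} give, for fixed $b\ge\varepsilon$,
\begin{align*}
k^{\alpha-1}\E(B_1-bk)^+&=(q-1)b^{1-\alpha}\,\E\int_0^\tau w_t^\alpha\dd t\longrightarrow(q-1)b^{1-\alpha}A,\\
k^{\alpha-1}\E|B_2|&\le2q\varepsilon^{1-\alpha}\,\E\int_\tau^1w_t^\alpha\dd t\longrightarrow0 .
\end{align*}
The drift lies in $L^\alpha$, so $k^{\alpha-1}\E(|\int_0^1a_t\dd t|-\delta k)^+\to0$. Finally,
\[
k^{\alpha-1}\E(|M'|-\delta k)^+\le k^{\alpha-1}\frac{\E (M')^2}{4\delta k}=\frac{\alpha A\varepsilon^{2-\alpha}}{2(2-\alpha)\delta}.
\]
Hence $Z=(|G_1-B_1|-2\delta k)^+$ satisfies $\limsup_kk^{\alpha-1}\E Z\le\alpha A\varepsilon^{2-\alpha}/(2(2-\alpha)\delta)$. We have
\[
(B_1-(1+2\delta)k)^+-Z\le(G_1-k)^+\le(B_1-(1-2\delta)k)^++Z .
\]
The claim follows by letting $k\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$.

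Now let $A=\infty$ and $\tau_n=\inf\{t:\int_0^tw_s^\alpha\dd s\ge n\}\wedge1$. By \eqref{sub} with $x=-k$, we have $\E(G_1-k)^+\ge e^{-h}\E(G_{\tau_n}-k)^+$. The first part applies to the stopped gain and gives
\[
\liminf_{k\to\infty}k^{\alpha-1}\E(G_1-k)^+\ge e^{-h}(q-1)\,\E\int_0^{\tau_n}w_t^\alpha\dd t .
\]
The right-hand side tends to infinity with $n$.
\end{proof}

\subsection{Proof of the main result}

For part (c), we raise the position after a large loss. The extra exposure is spread evenly over many orders of magnitude of that loss. It earns the full premium, but the next lemma shows that it adds risk essentially only in the extreme tails.

Let $\xi=\hL_{1/2}$ and $\zeta=\hL_1-\hL_{1/2}$. For $N\ge1$ and $R>0$, put
\begin{gather*}
\varphi_N(x)=\min\{x^-,N\}^\alpha,\qquad m_N=\E\varphi_N(\xi),\\
Q(z)=\E\big[\zeta\1_{\{\zeta>z\}}\big],\qquad Q_R(k)=\E\big[[\hL_1]_R\1_{\{\hL_1>k\}}\big].
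\end{gather*}
The functions $Q$ and $Q_R$ are even, positive, and non-increasing on $[0,\infty)$.

\begin{lemma}\label{potential}
Fix $R>0$ and $\delta\in(0,1)$. Let $\kappa=\big(\frac{1+\delta}{1-\delta}\big)^\alpha$ and $\bar Q(z)=2Q\big(\frac{(|z|-1)^+}{1+\delta}\big)$. For all sufficiently large $N$,
\[
\E\big[\varphi_N(\xi)\bar Q(k-\xi)\big]\le\kappa\,m_NQ_R(k)\qquad\text{for all }k\in\R .
\]
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{main}]
(a) Clearly $\Pi\ge1$, and we may assume $\varrho_\infty>0$. Let $G$ be admissible with $A(G)>0$, let $Y=G_1-\E G_1$, and take $0<b<A(G)^{1/\alpha}$. By Proposition \ref{tail} and \eqref{Psi}, there is a $k_0>0$ such that
\[
\Psi_Y(k)\ge b\Psi(|k|/b)\ge\Psi_{b[\hL_1]_R}(k)\qquad\text{for all }|k|\ge k_0,\ R\ge0 .
\]
On $[-k_0,k_0]$ we have $\Psi_Y\ge b\Psi(k_0/b)$ and $\Psi_{b[\hL_1]_R}\le b\Psi(R)$. So $b[\hL_1]_R\cx Y$ for $R=k_0/b$, and $\rho(G_1)\ge b\varrho_\infty$. Letting $b\uparrow A(G)^{1/\alpha}$ and using \eqref{mean}, we obtain
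\[
\E G_1\le\Theta A(G)^{1/\alpha}\le\Theta\rho(G_1)/\varrho_\infty .
\]
This is trivially true if $A(G)=0$. Hence $S\le\Theta/\varrho_\infty$, and \eqref{price} gives (a).

(b) Let $t_1=1-R/\Theta$ and $Z=t_1^{-1/\alpha}\hL_{t_1}$, which has the law of $\hL_1$. Put $B=t_1^{1/\alpha}(Z-[Z]_R)$, so that $|B|\le R$. In (N2), take $v=1$ on $[0,t_1]$ and $v=1-B/R\in[0,2]$ afterwards. The change in the drift cancels $B$, and
\[
G_1=\Theta+t_1^{1/\alpha}[Z]_R+(1-B/R)(\hL_1-\hL_{t_1}).
\]
Conditioning on $B$ shows that the last term is below $2(\hL_1-\hL_{t_1})$ in the convex order. Thus $\E G_1=\Theta$ and $\rho(G_1)\le\varrho_R+2\varrho(R/\Theta)^{1/\alpha}$, which is the stated bound. The limit follows from (a) and the choice $R=\sqrt\Theta$.

(c) By (b), there are $\Theta_0$ and $c_0>1$, depending only on $\alpha$ and $\rho$, such that $\Pi\ge c_0$ whenever $\Theta\ge\Theta_0$. So let $\Theta\le\Theta_0$. Choose $R$ and $\delta$ such that $\kappa\varrho_R<\varrho$, then $N$ as in Lemma \ref{potential}, and then $\varepsilon>0$ with
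\[
2\varepsilon N^\alpha\le\delta,\qquad\alpha\varepsilon\Theta_0N^\alpha\le1 .
\]
These choices depend only on $\alpha$ and $\rho$. Write $\varphi=\varphi_N$ and $m=\varepsilon m_N>0$. Take $v=1$ on $[0,1/2]$ and $v=1+2\varepsilon\varphi(\xi)$ afterwards. Then $\E G_1=\Theta(1+m)$ and
\[
Y:=G_1-\E G_1=g(\xi)+(1+2\varepsilon\varphi(\xi))\zeta,\qquad g(x)=x+\varepsilon\Theta(\varphi(x)-m_N).
\]
By the choice of $\varepsilon$, both $g(x)$ and $x-g(x)$ are non-decreasing, and $|g(x)-x|\le1$.

We first show that the change in the drift adds no risk. The variable $\xi-g(\xi)$ is centered, so Chebyshev's association inequality gives $\E[(\xi-g(\xi))\1_{\{g(\xi)>k\}}]\ge0$ for all $k$. By \eqref{subgrad}, $g(\xi)\cx\xi$. Adding the independent variable $\zeta$ yields $g(\xi)+\zeta\cx\hL_1$.

Next we bound the additional noise. For every $k\in\R$,
\begin{align*}
\E(Y-k)^+&\le\E(g(\xi)+\zeta-k)^++2\varepsilon\,\E\big[\varphi(\xi)\zeta\1_{\{Y>k\}}\big]\\
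&\le\E(\hL_1-k)^++2\varepsilon\,\E\Big[\varphi(\xi)\,Q\Big(\frac{k-g(\xi)}{1+2\varepsilon\varphi(\xi)}\Big)\Big]\\
&\le\E(\hL_1-k)^++\varepsilon\,\E\big[\varphi(\xi)\bar Q(k-\xi)\big]\\
&\le\E(\hL_1-k)^++\kappa mQ_R(k)\\
&\le\E\big(\hL_1+\kappa m[\hL_1]_R-k\big)^+ .
\end{align*}
The first and last steps use \eqref{subgrad}. The second conditions on $\xi$, the third uses $|g(x)-x|\le1$ and $2\varepsilon\varphi\le\delta$, and the fourth is Lemma \ref{potential}. Hence $Y\cx\hL_1+\kappa m[\hL_1]_R$, and so $\rho(G_1)\le\varrho+\kappa m\varrho_R$. By \eqref{price},
\[
\Pi\ge\Big(\frac{1+m}{1+m\kappa\varrho_R/\varrho}\Big)^q>1 .\qedhere
\]
\end{proof}

The improving strategy depends on $\rho$. The next result shows that no strategy improves on $\hat u$ for all risk-averse investors at once.

\begin{corollary}
If the terminal gain of an admissible strategy $u$ dominates that of $\hat u$ in second-order stochastic dominance, then $u=\hat u$ almost everywhere.
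\end{corollary}

\begin{proof}
Let $G$ and $\hat G$ be the two gain processes. Dominance gives $\E(-G_1-k)^+\le\E(-\hat G_1-k)^+$ for all $k$, so $A(G)\le A(\hat G)$ by Proposition \ref{tail}. It also gives $\E G_1\ge\E\hat G_1=\Theta A(\hat G)^{1/\alpha}$. Thus equality holds throughout \eqref{mean}, which forces $w=A(\hat G)^{1/\alpha}$ and $a=\Theta w$ almost everywhere. The claim follows from the uniqueness of $\bar u_t$.
\end{proof}

\begin{remark}
The lower bounds carry over to the penalties $\lambda F(\rho)$ of \cite{FS}, with $F$ convex, non-decreasing and $F(0)=0$. Put $\psi_F(s)=\sup_{b\ge0}(sb-\lambda F(b))$. The best deterministic value is $\psi_F(\Theta/\varrho)$, and the pre-commitment value is $\psi_F(S)$. Since $\psi_F$ is convex and $\psi_F(0)=0$, we have $\psi_F(S)\ge\Pi^{1/q}\psi_F(\Theta/\varrho)$ if $S<\infty$. So every deterministic equilibrium with positive value loses at least the factor $\Pi^{1/q}$.
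\end{remark}

\section{Formulas in special cases}\label{sec:special}

\subsection{Average Value at Risk}

Fix $p\in(0,1/2]$ and let $\chi(x)=\sgn(x)|x|^{1-q}$ for $x\ne0$. For $s>0$, put
\[
l_0=1-s,\qquad K_0=1-s+s/p .
\]
If $s\ne1$, define $\beta$ by $\chi(\beta)=\chi(l_0)+\chi(K_0)-1$. For $s<1$ we have $\beta>0$. For $s>1$ we have $|l_0|<K_0$, and so $\beta\in(-1,0)$. Let $z_0=l_0/K_0$, and let $z_1=\beta$ if $\beta\le1$ and $z_1=1/\beta$ otherwise. Define
\begin{equation}\label{H}
H_p(s)=\int_{z_0}^{z_1}\frac{(1-z)^{q-1}}{z+|z|^q}\dd z\quad(s\ne1),\qquad H_p(1)=\log(1/p).
\end{equation}

\begin{theorem}\label{avar}
Let Assumption \ref{A1} hold, and let $\rho=\rho^{(p)}$ with $0<p\le1/2$. Then $H_p$ is an increasing bijection of $(0,\infty)$, and
\[
S=H_p^{-1}(h),\qquad\Pi=\frac1h\Big(\frac{\varrho\,H_p^{-1}(h)}{q}\Big)^q .
\]
For all but at most one value of $h$, the slope $S$ is attained by the strategy \eqref{feedback}, where $t_0=1$, $(l,K)(0)=(1-S,1-S+S/p)$, and $x$ is $1$ or $-1$.
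\end{theorem}

\begin{proof}
\emph{Step 1: $H_p(s)$ is an exit time.} Start \eqref{ode} at $(l_0,K_0)$, which lies in the region $\{l<1<K\}$. In this region $l$ is non-decreasing and $K'\le-(s/p)^{1-q}$. So the solution reaches the boundary in finite time. The sign of $l$ is preserved, because $l\equiv0$ solves the first equation. If $s=1$, then $l\equiv0$ and $K'=-K$, so the exit time is $\log(1/p)$.

If $s\ne1$, differentiation shows that $\chi(l)+\chi(K)$ is constant and that $z=l/K$ satisfies
\[
z'=(z+|z|^q)(1-z)^{1-q}.
\]
Before the exit, $z\in(0,1)$ if $s<1$. If $s>1$, then $z\in(-1,0)$, since $\chi(l)+\chi(K)<0$. So $z'$ does not vanish. At the exit, one of $l,K$ equals $1$ and the other equals $\beta$, so that $z=z_1$. Hence the exit time is $H_p(s)>0$.

We have $l<K$ at the exit unless $\beta=1$. The function $\chi(l_0)+\chi(K_0)$ is strictly convex in $s\in[0,1)$ and equals $2$ at $s=0$. So $\beta=1$ for at most one $s>0$. We call all other $s>0$ regular.

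\emph{Step 2: if $s$ is regular and $h\le H_p(s)$, then $S\le s$.} Note that
\begin{equation}\label{terminal}
l_0y^+-K_0y^-=y-s(y+p^{-1}y^-).
\end{equation}
Let $G$ be admissible and $X=x+G$. Lemma \ref{super} with $t_0=1$ and the inequalities $l(h)\le1\le K(h)$ give
\[
x+\E G_1-s\,\E[X_1+p^{-1}X_1^-]\le l(h)x^+-K(h)x^-\le x .
\]
Since $x$ is arbitrary, \eqref{RU} yields $\E G_1\le s\rho(G_1)$.

\emph{Step 3: if $s$ is regular and $h\ge H_p(s)$, then $S\ge s$.} Let $t_0=H_p(s)/h$. Take $x=1$ if $l=1$ at the exit, and $x=-1$ if $K=1$ at the exit. In both cases $V_0=x$. Under the strategy \eqref{feedback}, $V$ is a martingale and $X_1=X_{t_0}\ne0$. By \eqref{terminal},
\[
\E G_1=s\,\E[X_1+p^{-1}X_1^-].
\]
The right-hand side is positive and at least $s\rho(G_1)$. Hence $S\ge s$.

\emph{Step 4: inversion.} By \eqref{H}, $H_p$ is continuous at every $s\ne1$. As $s\to1$, we have $z_0\sim p(1-s)$ and $z_1\sim1-s$, so $H_p$ is continuous at $1$ as well. As $s\to0$, both $z_0$ and $z_1$ tend to $1$, so $H_p(s)\to0$. For $s>1$ we have $l<0$ and thus $K'\ge-K$, which gives $H_p(s)\ge\log K_0\to\infty$ as $s\to\infty$.

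By Steps 2 and 3, if $s$ is regular, every market with $h=H_p(s)$ has $S=s$, and this slope is attained. So the continuous function $H_p$ is injective outside at most one point, and is therefore strictly monotone. By its limits, it is an increasing bijection. For the one remaining value of $h$, apply Steps 2 and 3 to regular $s$ on either side of $H_p^{-1}(h)$.
\end{proof}

Since $\rho^{(p)}$ is continuous on $L^1$, stopping shows that $S$ is unchanged if we admit only strategies with $\E\int_0^T|u_t|^\alpha\dd t<\infty$.

\begin{corollary}\label{limits}
In the setting of Theorem \ref{avar}, the following hold.
\begin{itemize}
\item[(a)] An admissible gain with $\AVaR^p(G_1)<0$ exists if and only if $h>\log(1/p)$. For deterministic strategies the condition is $h>(\varrho/q)^q$, and $(\varrho/q)^q\sim p^{1-q}$ as $p\to0$.
\item[(b)] For fixed $p$, $\displaystyle\lim_{h\to0}\Pi=\frac{2q\,(p\varrho/q)^q}{1-(1-2p)^q}>1$.
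\item[(c)] For fixed $h$, $\displaystyle\lim_{p\to0}\Pi=\frac{e^{(q-1)h}-1}{(q-1)h}$.
\end{itemize}
\end{corollary}

The proof is in Appendix \ref{app}. By (a), the horizon beyond which an AVaR limit no longer bounds the expected gain is only logarithmic in $1/p$, whereas deterministic strategies would suggest a power of $1/p$. The limit in (c) has the same form as the price for variance in the Black--Scholes model.

\begin{corollary}\label{finite}
If $\rho$ satisfies Assumption \ref{A2} and is positive on non-constant variables, then $\Pi<\infty$ at every horizon.
\end{corollary}

\begin{proof}
Let $Z$ be a symmetric random sign, let $Y\ne0$ be centered, and put $b=\E|Y|/2=\Psi_Y(0)$. Then $\Psi_Y(k)\ge(b-|k|)^+\ge\Psi_{bZ}(k)$. Hence $\rho(Y)\ge b\rho(Z)\ge\rho(Z)\rho^{(1/2)}(Y)/2$, where the last step is \eqref{RU} with $x=0$. It follows that $S\le2H_{1/2}^{-1}(h)/\rho(Z)$.
\end{proof}

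\subsection{Fractional central moments}

For $\rho(Y)=\|Y-\E Y\|_\eta$ with $1<\eta<\alpha$, Theorem \ref{main} shows that $\Pi$ stays away from one and tends to infinity with $\Theta$. Nevertheless, the loss vanishes at the critical order.

\begin{proposition}\label{moments}
Fix a market satisfying Assumption \ref{A1}, and let $\rho(Y)=\|Y-\E Y\|_\eta$. Then $\Pi\to1$ as $\eta\uparrow\alpha$.
\end{proposition}

The proof is in Appendix \ref{app}. Thus the constant in Theorem \ref{main}(c) must depend on $\rho$, even among risk measures with $\varrho_\infty=0$.

\subsection{Relative Value at Risk}\label{sec:var}

Relative Value at Risk, $\rho(Y)=\mathrm{VaR}^p(Y-\E Y)$, does not satisfy Assumption \ref{A2}. It can be negative, so we use the penalty $\lambda\max\{0,\rho\}^\alpha$, as in \cite{FS}. For $p<1/2$ we have $\varrho\in(0,\infty)$, and the equilibrium value is still $\psi(\Theta/\varrho)$.

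\begin{proposition}
Under Assumption \ref{A1}, for relative Value at Risk with $0<p<1/2$, we have $\Pi=\infty$ at every horizon.
\end{proposition}

\begin{proof}
Take $v_t=k(1-G_{t-})$ with $k>0$. This strategy is admissible by the estimate in the proof of Lemma \ref{super}. With $\mathcal E$ denoting the stochastic exponential, $1-G_t=e^{-k\Theta t}\mathcal E(-k\hL)_t$, and $\mathcal E(-k\hL)$ is a martingale. Therefore
\[
\E G_1=1-e^{-k\Theta}>0,\qquad G_1-\E G_1\overset{d}{=}e^{-k\Theta}\big(1-\mathcal E(\hL)_{k^\alpha}\big).
\]
The process $\log|\mathcal E(\hL)|$ is an integrable L\'evy process whose mean at time one is
\[
\int_0^\infty\log|1-y^2|\,\alpha y^{-1-\alpha}\dd y=\pi\cot(\pi\alpha/2)<0 .
\]
So $\mathcal E(\hL)_t\to0$ a.s. For large $k$ we get $\PP(G_1<\E G_1)\le p$, that is, $\rho(G_1)\le0$. Multiples of this strategy make $J$ arbitrarily large.
\end{proof}

\section{Conclusion}

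In an unconstrained symmetric stable market with $1<\alpha<2$, and for deviation measures satisfying Assumption \ref{A2}, the ratio $\varrho/\varrho_\infty$ determines how far the deterministic equilibrium of \eqref{problem} can be improved. If the ratio is one, commitment has no value. Otherwise it is worth at least a fixed factor at every horizon, and this factor approaches $(\varrho/\varrho_\infty)^q$ as $\Theta\to\infty$. For the AVaR deviation with $p\le1/2$, we found the factor exactly. We have not treated skewed drivers, portfolio constraints or non-linear target functions.

\appendix
\section{Lemmas and proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{ito}]
Let $\phi(x)=|x|^\eta$ and let $\phi'$ be its left derivative. By the change of variables formula for convex functions \cite[Section IV.7]{Protter},
\[
\phi(X_t)=\phi(x)+\int_0^t\phi'(X_{s-})\dd X_s+C_t+\sum_{s\le t}\big(\phi(X_s)-\phi(X_{s-})-\phi'(X_{s-})\Delta X_s\big),
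\]
where $C$ is continuous and non-decreasing. For $\eta=1$, $C$ is the local time at zero, which grows only on $\{X=0\}$.

The summands are non-negative and bounded by a multiple of $\sup_t|X_t|^\eta$. So the sum is locally integrable, and its compensator
\[
\int_0^tw_s^\alpha\int\big(\phi(X_{s-}+y)-\phi(X_{s-})-\phi'(X_{s-})y\big)\,\nu(\mathrm dy)\dd s
\]
is finite. By scaling, the inner integral equals $c_\eta|X_{s-}|^{\eta-\alpha}$ if $X_{s-}\ne0$. It is infinite if $X_{s-}=0$, because $\eta<\alpha$. Hence $w$, and with it $a$, vanishes almost everywhere on $\{X=0\}$. The formula now follows from (N1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{super}]
Write $D=K-l$ and $V=\frac12(l+K)X-\frac12D|X|$. By Lemma \ref{ito} with $\eta=1$, the process $V$ is the sum of a local martingale, the non-increasing process $-\frac12\int D\dd C$, and an absolutely continuous process. The density of the latter is
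\begin{align*}
la-(q-1)Dw^\alpha|X|^{1-\alpha}-h|l|^qD^{1-q}|X|&\quad\text{on }\{X>0\},\\
Ka-(q-1)Dw^\alpha|X|^{1-\alpha}-h|K|^qD^{1-q}|X|&\quad\text{on }\{X<0\},
\end{align*}
and zero on $\{X=0\}$. It is non-positive by $|a|\le\Theta w$ and \eqref{young}. Since $|V|$ is bounded by a multiple of $\sup_t|X_t|$, $V$ is a supermartingale.

The feedback \eqref{feedback} is uniformly Lipschitz in $X_{t-}$, so the equation for $X$ has a unique solution. We can write $v_t=\gamma_tX_{t-}$ with $\gamma$ bounded and predictable. Thus $X=x\,\mathcal E(\int\gamma_t(\Theta\dd t+\mathrm d\hL_t))$. As $\nu$ has no atoms, almost surely $\gamma_t\Delta\hL_t\ne-1$ for all $t$. So $X$ never vanishes and $C$ is constant. The density above is zero by the equality case of \eqref{young}, so $V$ is a local martingale.

It remains to prove admissibility, which makes $V$ a martingale. For bounded predictable $v$ and an interval $I=[s,s+\delta]\subset[0,1]$,
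\[
\E\sup_{t\in I}\Big|\int_s^tv_z(\Theta\dd z+\mathrm d\hL_z)\Big|\le C_0\sqrt\delta\;\E\sup_{t\in I}|v_t| ,
\]
where $C_0$ depends only on $\alpha$ and $\Theta$. This follows from Lenglart's inequality for the compensated jumps of $\hL$ of size at most one, and from a total variation bound for the rest. Let $X^n$ be $X$ stopped when $|X|$ first exceeds $n$. If $C_0\sqrt\delta\sup|\gamma|\le1/2$, the estimate gives $\E\sup_I|X^n|\le2\E|X^n_s|$. Iterating over finitely many intervals and letting $n\to\infty$ yields $\E\sup_t|X_t|<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{potential}]
Denote the left-hand side by $U_N(k)$. The constants $C_i$ below depend only on $\alpha$ and $\delta$. By \eqref{density}, we have $m_N\to\infty$ and
\[
\varphi_N(x)f_{1/2}(x)\le C_1(1+|x|)^{-1},\qquad\bar Q(z)\le C_2(1+|z|)^{1-\alpha}.
\]
Moreover, as $|k|\to\infty$,
\begin{equation}\label{Qasym}
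Q_R(k)\sim q|k|^{1-\alpha},\qquad\bar Q((1-\delta)k)\sim\Big(\frac{1+\delta}{1-\delta}\Big)^{\alpha-1}q|k|^{1-\alpha}.
\end{equation}

Let $k\ne0$. The event $\{|k-\xi|\ge(1-\delta)|k|\}$ contributes at most $m_N\bar Q((1-\delta)k)$ to $U_N(k)$. On its complement we have $|\xi|>\delta|k|$, so the complement contributes at most
\[
\frac{C_1C_2}{\delta|k|}\int_{-|k|}^{|k|}|z|^{1-\alpha}\dd z=C_3|k|^{1-\alpha}.
\]
Here we used $\alpha<2$. Thus $U_N(k)/m_N\le\bar Q((1-\delta)k)+C_3|k|^{1-\alpha}/m_N$. Since $\kappa>(\frac{1+\delta}{1-\delta})^{\alpha-1}$, \eqref{Qasym} provides $k_0$ and $N_0$ such that the claim holds for all $|k|\ge k_0$ and $N\ge N_0$.

For $|k|\le k_0$ we have $Q_R(k)\ge Q_R(k_0)>0$. On the other hand,
\[
U_N(k)\le C_1C_2(1+k_0)^{\alpha-1}\int(1+|x|)^{-\alpha}\dd x<\infty
\]
uniformly in $N$. Since $m_N\to\infty$, the claim also holds on $[-k_0,k_0]$ for large $N$.
\end{proof}

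\begin{proof}[Proof of Corollary \ref{limits}]
(a) We have $\AVaR^p(G_1)=\rho(G_1)-\E G_1$. This can be negative if and only if $S>1$, that is, $h>H_p(1)$. For deterministic strategies the slope is $\Theta/\varrho$, and $\varrho\sim qp^{-1/\alpha}$ by Example \ref{examples}(i).

(b) As $s\to0$, we have $1-z_0=s/p+O(s^2)$ and $\beta=1+s(1/p-2)+O(s^2)$. So $1-z_1=s(1/p-2)+O(s^2)$. The integrand in \eqref{H} is asymptotic to $(1-z)^{q-1}/2$ as $z\uparrow1$. Hence
\[
H_p(s)\sim\frac{(s/p)^q}{2q}\big(1-(1-2p)^q\big),
\]
and Theorem \ref{avar} gives the limit. It exceeds one by Theorem \ref{main}(c).

(c) Fix $\gamma>0$ and put $s=\gamma p^{1/\alpha}$. As $p\to0$,
\[
K_0\sim\gamma p^{-1/q},\qquad\chi(K_0)\sim\gamma^{1-q}p^{1/\alpha},\qquad\chi(l_0)-1\sim(q-1)\gamma p^{1/\alpha}.
\]
Thus $\chi(\beta)\sim\chi(K_0)(1+(q-1)\gamma^q)$. So $z_0$ and $z_1$ tend to zero, and $z_1/z_0\to(1+(q-1)\gamma^q)^{\alpha-1}$. By \eqref{H},
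\[
(q-1)H_p(\gamma p^{1/\alpha})\longrightarrow\log\big(1+(q-1)\gamma^q\big).
\]
Both sides are strictly increasing in $\gamma$, so $(Sp^{-1/\alpha})^q\to(e^{(q-1)h}-1)/(q-1)$. The claim follows from $\varrho/q\sim p^{-1/\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{moments}]
Put $\varepsilon=\alpha-\eta$, and assume that $\varepsilon(q-1)\le\eta$. Fix $\delta\in(0,1)$. Let $G$ be admissible with $\rho(G_1)<\infty$, and put $X=G-\E G_1$. By \eqref{sub} and Doob's inequality, $\E\sup_t|X_t|^\eta<\infty$. Inequality \eqref{young} with $B=\eta$, $(q-1)D=\delta c_\eta$ and $z=|X|$ gives, on $\{X\ne0\}$,
\[
\eta\Theta w|X|^{\eta-1}\le\delta c_\eta w^\alpha|X|^{-\varepsilon}+\omega|X|^\eta,\qquad\omega=h\eta^q\Big(\frac{\delta c_\eta}{q-1}\Big)^{1-q}.
\]
By Lemma \ref{ito}, the process
\[
e^{\omega t}|X_t|^\eta-(1-\delta)c_\eta\int_0^tw_s^\alpha|X_s|^{-\varepsilon}\dd s
\]
is therefore a local submartingale, where the integrand is read as zero on $\{X=0\}$. Put $n=e^{\omega/\eta}\rho(G_1)$. Localization, with dominated and monotone convergence, yields
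\[
\E|X_t|^\eta\le n^\eta\quad(0\le t\le1),\qquad(1-\delta)c_\eta\,\E\int_0^1w_t^\alpha|X_t|^{-\varepsilon}\dd t\le n^\eta .
\]
By H\"older's and Jensen's inequalities,
\[
\E\int_0^1w_t\dd t\le\Big(\E\int_0^1w_t^\alpha|X_t|^{-\varepsilon}\dd t\Big)^{1/\alpha}\Big(\E\int_0^1|X_t|^{\varepsilon(q-1)}\dd t\Big)^{1/q}\le\frac{n^{\eta/\alpha}\,n^{\varepsilon/\alpha}}{((1-\delta)c_\eta)^{1/\alpha}} .
\]
The numerator equals $n$. With \eqref{mean} and \eqref{price}, we obtain
\[
\Pi^{1/q}\le e^{\omega/\eta}\,\|\hL_1\|_\eta\,\big((1-\delta)c_\eta\big)^{-1/\alpha}.
\]
As $\varepsilon\to0$, the definition of $c_\eta$ gives $c_\eta\sim2\alpha/\varepsilon$, and \eqref{density} gives $\E|\hL_1|^\eta\sim2\alpha/\varepsilon$. Hence $\omega\to0$. Since $\varepsilon^\varepsilon\to1$, we also have $\|\hL_1\|_\eta\,c_\eta^{-1/\alpha}\to1$. So $\limsup\Pi^{1/q}\le(1-\delta)^{-1/\alpha}$, and $\delta$ was arbitrary.
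\end{proof}

\end{document}
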